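# Sampling Only Shifts the Weights: Dimension-Free Generalization of L-Statistic Minimization without Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimizing an $L$-statistic of the reconstruction errors makes unsupervised learning insensitive to large losses. Yet the known generalization bounds for this method grow either with the largest possible loss or with the ambient dimension. We show that both dependencies can be removed. For principal subspace analysis of rank $k$ and an arbitrary distribution, the empirical objective of every model lies, with high probability, between two population objectives whose weight functions are shifted by $O(\sqrt{k/n})$. There is no other error term, and the statement holds for all nonincreasing weight functions at once. No estimator achieves a shift of smaller order. We obtain similar bounds for unions of subspaces, polytopes, nonnegative matrix factorization and sparse coding. The main tool is a general localization theorem, which reduces arbitrary samples to samples lying near a single model.

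## 1 Introduction

A method designed to ignore part of the data should have guarantees that ignore it too. Maurer, Parletta, Paudice and Pontil [1] proposed to learn a model by sorting its losses and minimizing a weighted sum in which the largest losses get weight zero. They proved that the population minimizer resists unstructured perturbations, however distant. Their passage to finite samples is less robust. It assumes compact support, and all three of their uniform bounds grow with $R_{\max}$, the largest loss of any model at any point of the support. An arbitrarily small mass placed far away makes these bounds vacuous.

We ask whether the *generalization* of $L$-statistic minimization is itself robust. Is there a sample size, depending only on the rank $k$ and the accuracy, that suffices for every distribution in every dimension?

The two standard arguments do not answer this. Vapnik–Chervonenkis theory needs no boundedness, but the VC dimension of the neighborhoods of subspaces grows with the ambient dimension. The contraction inequality is dimension-free, but it undoes the trimming and brings back the norms of the data. Nor can one discard the points of large norm, since they may lie close to the best subspace.

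The answer is nevertheless positive. Our contributions are these.

- **A uniform bound** for affine subspaces, in which the whole effect of sampling is a shift of the weight function by $O(\sqrt{k/n})$ (Theorem 1). It extends to other model classes (Theorem 2). Both results rest on a localization theorem valid for any model class (Theorem 4).
- **Finite-sample resilience** to perturbations, with no condition on supports or tails (Corollary 5 and Theorem 6).
- **A matching lower bound** for all estimators (Theorem 7).
- **An algorithmic consequence:** a uniform sample of $O(k/\varepsilon^2)$ points suffices to match the optimal trimmed cost of any data set, if a further fraction $\varepsilon$ is trimmed (Proposition 8).

Section 2 fixes notation, and Sections 3 to 6 treat these four topics in turn. All proofs are in the supplementary material.

**Previous Work.** The closest results are Theorems 3–5 of [1], the first of which follows Lee, Park and Shin [2]. Dimension-free bounds for the untrimmed reconstruction error are known for data in a ball [3, 4, 5]. For heavy-tailed data there are dimension-free bounds that depend on moments [6, 7]. Trimmed principal subspaces are consistent without moments in fixed dimension [8].

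Measuring error by a change of the trimming level comes from the literature on robust coresets. There, uniform samples are analyzed through the VC dimension [9, 10], which for subspaces depends on the ambient dimension. For clustering around points there are also robust coresets built by inspecting the whole data set [11, 12]. Other sampling algorithms for subspaces with outliers increase the rank [13] or assume that the inliers carry a fixed share of the total loss [14]. We know of no earlier uniform bound for trimmed subspace analysis that is free of both the dimension and the distribution.

Several ingredients of our proofs are borrowed. The variational formula for trimmed means goes back to [15] and is used in [1, 2]. Splitting the data along a reference subspace is common in work on coresets [16] and appears in [5]. Our Gaussian averaging is in the spirit of random features [17]. We treat unions by the argument of Foster and Rakhlin [18], and compositions by generic chaining, as in Maurer's chain rule [19]. The lower bound uses a hypercube construction of the kind found in [20].

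## 2 Unsupervised Learning with L-Statistics

A model class $\mathcal S$ is a collection of nonempty closed subsets of $\mathbb R^d$. The loss of $S$ at $x$ is $d_S(x)=\min_{y\in S}\|x-y\|^2$. For a probability measure $\mu$ on $\mathbb R^d$, let $\mu_S$ be the law of $d_S(X)$ when $X\sim\mu$. We write $\hat\mu$ for the empirical measure of $n$ independent draws from $\mu$. A law $\rho$ on $[0,\infty)$ has distribution function $F_\rho$, quantile function $F_\rho^{-1}$ and mean $\Phi(\rho)$.

A *weight function with cutoff* $\zeta\in(0,1)$ is a nonincreasing, right-continuous function $W:[0,\infty)\to[0,\infty)$ that is positive exactly on $[0,\zeta)$. The hard threshold $\zeta^{-1}1_{[0,\zeta)}$ is an example. The robust functional is

$$\Phi_W(\rho)=\int_0^1F_\rho^{-1}(t)\,W(t)\,dt .$$

It is finite for every $\rho$. We denote by $\hat S$ any minimizer of $\Phi_W(\hat\mu_S)$ over $\mathcal S$.

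Put $W(t)=W(0)$ for $t<0$, and define the *shifted weight function*

$$W_s(t)=W(t-s).$$

Thus $W_\Delta$ keeps an additional fraction $\Delta$ of the data, and $W_{-\Delta}$ trims an additional fraction $\Delta$.

In [1] the $i$-th smallest empirical loss has weight $W(i/n)/n$. That objective lies between $\Phi_{W_{-1/n}}(\hat\mu_S)$ and $\Phi_W(\hat\mu_S)$, so our guarantees apply to it after adding $1/n$ to the shift.

The letters $C$ and $c$ denote positive universal constants, which may change from line to line.

## 3 Generalization Analysis

Our main result concerns linear and affine subspaces.

**Theorem 1.** *Let $\mathcal S$ consist of affine subspaces of $\mathbb R^d$ of dimension at most $k$, where $k\ge1$. Let $\mu$ be any probability measure on $\mathbb R^d$, let $\eta\in(0,1)$, and set*

$$\Delta=C\sqrt{\frac kn}+\sqrt{\frac{\ln(2/\eta)}{2n}} .$$

*With probability at least $1-\eta$, for all $S\in\mathcal S$ and all weight functions $W$ with cutoff $\zeta<1-\Delta$,*

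$$\Phi_{W_{-\Delta}}(\mu_S)\;\le\;\Phi_W(\hat\mu_S)\;\le\;\Phi_{W_\Delta}(\mu_S).\tag{1}$$

Three comments help to place this result.

1. Inequality (1) implies
$$|\Phi_W(\hat\mu_S)-\Phi_W(\mu_S)|\le W(0)\,F_{\mu_S}^{-1}(\zeta+\Delta)\,\Delta .\tag{2}$$
So $R_{\max}$ is replaced by a quantile of the loss of the model being evaluated. No Lipschitz condition on $W$ is needed.

2. The theorem does not come from convergence of the distribution functions, which fails in high dimension. Let $\mu$ be uniform on an orthonormal basis, and let $S$ be the line spanned by the sum of the $n'\le n$ distinct sample points. The loss is $1-1/n'$ on the sample and $1$ on the other basis vectors. Hence $\|F_{\mu_S}-F_{\hat\mu_S}\|_\infty\ge1-n/d$. The same example shows that (1) has no analogue for a single quantile, so the monotonicity of $W$ matters.

3. With the same $\Delta$, the theorem holds for the losses $d_S^{\,p/2}$ with $0<p\le2$. This includes the unsquared distance.

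Other model classes obey bounds of the same form. Suppose that every $S\in\mathcal S$ spans a linear space of dimension at most $k$. Let $\mathcal S'$ consist of all images of the models under linear isometries from their spans into $\mathbb R^{2k}$. Let $v(\mathcal S)$ be the VC dimension of the sets

$$\{x\in\mathbb R^{2k}:d_{S'}(x)\le r\},\qquad S'\in\mathcal S',\ r>0 .$$

**Theorem 2.** *Theorem 1 holds for the following classes, with $\sqrt{k/n}$ replaced by the quantity shown.*

*(i) Unions of at most $m$ affine subspaces of dimension at most $k$, where $k\ge0$: $\ \sqrt{m(k+1)/n}\,\ln^2(en)$.*

*(ii) Any class whose members span at most $k$ dimensions: $\ \sqrt{(k^2+v(\mathcal S))/n}$.*

*(iii) Convex hulls of $k$ points, cones generated by $k$ vectors, and linear images of the unit ball of $\ell_1^k$: $\ \sqrt{k^3/n}$.*

Part (i) with $k=0$ is clustering with $m$ centers. Part (ii) allows the VC dimension to be computed in $\mathbb R^{2k}$, whatever the value of $d$. Part (iii) covers polytopes, nonnegative matrix factorization and sparse coding, with no bound on the data or the dictionary.

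Both theorems follow from uniform convergence of the functions

$$g_{S,r}(x)=\big(1-d_S(x)/r\big)_+,\qquad S\in\mathcal S,\ r>0 .$$

For $A\subseteq\mathbb R^\ell$ let $\mathcal R(A)=\mathbb E\sup_{a\in A}\sum_i\sigma_ia_i$, where the $\sigma_i$ are independent uniform signs. We first measure complexity only on samples contained in a tube around one model.

**Definition 3.** The class $\mathcal S$ has *tube complexity at most* $D$, where $D\ge1$, if the following holds. For all $S_0\in\mathcal S$, $r_0>0$ and $\ell\geq1$, and all points $x_1,\dots,x_\ell$ with $d_{S_0}(x_i)\le r_0$,

$$\mathcal R\big\{(g_{S,r}(x_i))_{i\le \ell}:S\in\mathcal S,\ r\ge r_0\big\}\le\sqrt{D\ell}.$$

The restrictions on the points and on the scale $r$ can both be removed at the cost of a constant.

**Theorem 4.** *If $\mathcal S$ has tube complexity at most $D$, then for all $x_1,\dots,x_n\in\mathbb R^d$,*

$$\mathcal R\big\{(g_{S,r}(x_i))_{i\le n}:S\in\mathcal S,\ r>0\big\}\le C\sqrt{Dn}.$$

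The proof uses no geometry and applies to any class of nonnegative losses. Geometry enters when we bound $D$. A point in a tube around a subspace is the sum of an unbounded $k$-dimensional part and a bounded high-dimensional part. After a Gaussian projection, the second part contributes a single feature, which is the same for all models.

## 4 Resilience to Perturbations

In this section $\mathcal S$ is a class from Theorem 1 or 2, and $\Delta$ is the corresponding shift. The sample is drawn from $\mu=(1-\lambda)\mu^*+\lambda\nu$, where $\mu^*$ is the target, $\nu$ is the perturbation and $0\le\lambda<1$. Our first guarantee assumes nothing about either distribution.

**Corollary 5.** *If $\zeta+\Delta+\lambda<1$, then with probability at least $1-\eta$,*

$$\Phi_{W_{-\Delta-\lambda}}(\mu^*_{\hat S})\le\inf_{S\in\mathcal S}\Phi_{W_{\Delta+\lambda}}(\mu^*_S).$$

In this bound, sampling costs the same as an additional contamination of mass $\Delta$.

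To control the untrimmed error, and to allow a majority of outliers, [1] introduces the following condition. We need it only with a non-strict inequality.

**Assumption A.** For some $S_0\in\mathcal S$, $\delta>0$, $r^*>0$ and $\beta\in(0,1-\lambda)$, and for all $S\in\mathcal S$,

$$\Phi(\mu_S^*)>\Phi(\mu^*_{S_0})+\delta\quad\Longrightarrow\quad F_{\mu_S}\le\beta F_{\mu^*_{S_0}}\ \text{ on }[0,r^*].$$

As in [1], let ${\rm IF}_{\max}(\rho,W)=\int_0^{F_\rho^{-1}(\zeta)}W(F_\rho(r))F_\rho(r)\,dr$.

**Theorem 6.** *Suppose that Assumption A holds, that $\zeta+\Delta<F_{\mu_{S_0}}(r^*)$, and that*

$$2W(0)\,r^*\Delta<\Big(1-\frac\beta{1-\lambda}\Big){\rm IF}_{\max}(\mu_{S_0},W).$$

*Then $\Phi(\mu^*_{\hat S})\le\Phi(\mu^*_{S_0})+\delta$ with probability at least $1-\eta$.*

For subspaces, the sample size obtained from [1] grows with $(R_{\max}/{\rm IF}_{\max})^2$. Here $R_{\max}$ is replaced by $r^*$, the scale already present in Assumption A. The conditions on $n$ involve only the losses of $S_0$ up to $r^*$. In return, the cutoff must leave a margin $\Delta$, which ensures that the sample contains enough points near $S_0$.

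## 5 Optimality of the Shift

A smaller order of shift cannot be achieved by any learning method.

**Theorem 7.** *Let $\mathcal S$ be the class of unions of $m$ linear subspaces of dimension $k$, where $m,k\ge1$ and $d\ge2mk$. Let $\zeta\in(0,1)$, $a=\frac12\min\{\zeta,1-\zeta\}$ and $n\ge mk/(4a)$, and put*

$$\Delta=\frac1{32}\sqrt{\frac{a\,mk}{n}} .$$

*For every estimator $\tilde S$ with values in $\mathcal S$, based on $n$ observations, there is a distribution $\mu$ such that for every $W$ with cutoff $\zeta$,*

$$\min_{S\in\mathcal S}\Phi_{W_\Delta}(\mu_S)=0\qquad\text{and}\qquad\Pr\{\Phi_{W_{-\Delta}}(\mu_{\tilde S})>0\}\ge\tfrac17 .$$

For fixed $\zeta$, Theorem 1 is therefore optimal up to a constant, and Theorem 2(i) with $k\geq1$ is optimal up to its logarithmic factor. Since the minimum is zero, allowing a multiplicative error would not help. For principal subspaces, arbitrarily high dimension costs only a constant factor more than dimension $2k$.

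## 6 Algorithms

Let $\mu$ be uniform on a finite data set in $\mathbb R^d$. Write ${\rm cost}_u(S)=\int_0^uF_{\mu_S}^{-1}(t)\,dt$ for the cost of the fraction $u$ of the data nearest to $S$.

**Proposition 8.** *Let $0<\varepsilon<\zeta<1$. From $n=\lceil Ck/\varepsilon^2\rceil$ uniformly drawn data points one can compute a $k$-dimensional linear subspace $\hat S$ such that, with probability at least $9/10$,*

$${\rm cost}_{\zeta-\varepsilon}(\hat S)\le\min_{\dim S=k}{\rm cost}_\zeta(S).$$

*It suffices to run ordinary principal subspace analysis on at most $2^n$ subsets of the sample.*

Neither the rank nor the cost is increased. The sample size does not depend on the size, dimension or conditioning of the data.

## 7 Conclusions and Future Work

We have shown that $L$-statistic minimization generalizes for every distribution, at a rate independent of the dimension, when the error is measured as a shift of the weights. For principal subspaces and a fixed cutoff, the optimal shift has order $\sqrt{k/n}$.

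Three questions remain open. We do not know the optimal power of $k$ in Theorem 2(iii), or whether the logarithm in Theorem 2(i) can be made independent of $n$. Our upper and lower bounds also differ in their dependence on $\zeta$ near $0$ and $1$.

---

# Supplementary Material

Appendix A proves Theorem 4, and Appendix B bounds the tube complexity of our model classes. Appendix C derives the statistical guarantees and Proposition 8. Appendix D proves Theorem 7.

Besides symmetrization, the bounded difference inequality and Dudley's entropy bound [21], we use the following known results.

**(F1) Contraction** [21, Chapter 11]. If $\varphi:\mathbb R\to\mathbb R$ is $L$-Lipschitz, then $\mathcal R\{(\varphi(a_i))_i:a\in A\}\le L\,\mathcal R(A)$. Also $\mathcal R(A\pm B)\le\mathcal R(A)+\mathcal R(B)$.

**(F2) VC classes** [22, Section 8.3]. Let $A\subseteq\{0,1\}^\ell$ have VC dimension at most $v$, where $v\ge1$. Then $\mathcal R(A)\le C\sqrt{v\ell}$. For $0<\varepsilon\le1$, the set $A$ has a Euclidean $\varepsilon\sqrt\ell$-net of size at most $(2/\varepsilon)^{Cv}$. We also use the classical fact that the sets $\{i:z_i>0\}$, with $z$ ranging over a linear space of dimension $v$, have VC dimension at most $v$.

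**(F3) Sup-norm entropy** [23, Theorem 4.4; see also 18]. A set $A\subseteq[0,1]^\ell$ *$t$-shatters* an index set $I$ if there are levels $h_i$ such that, for each $J\subseteq I$, some $a\in A$ has $a_i\ge h_i+t$ on $J$ and $a_i\le h_i$ on $I\setminus J$. Let $0<\varepsilon<1$ and $v\geq1$. If every $c\varepsilon$-shattered set has size at most $v$, then the covering number of $A$ in the sup norm satisfies

$$\ln N_\infty(A,\varepsilon)\le Cv\ln^2\!\big(e^2+\ell/(v\varepsilon)\big).$$

This is a weakened form of the cited bound, written so that the right side increases with $v$.

**(F4) Generic chaining** [24, Chapter 2]. For bounded $A\subseteq\mathbb R^\ell$ put

$$\gamma_2(A)=\inf\ \sup_{a\in A}\sum_{j\ge0}2^{j/2}{\rm dist}(a,A_j),$$

where the infimum is over sets $A_j\subseteq\mathbb R^\ell$ with $|A_0|=1$ and $|A_j|\le2^{2^j}$. Then $\mathcal R(A)\le C\gamma_2(A)$, and $\gamma_2(A)\le C\,\mathbb E\sup_{a\in A}\langle\gamma,a\rangle$ for a standard Gaussian vector $\gamma$.

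**(F5) Semialgebraic classes** [25]. Suppose a class of sets has $p$ real parameters, and membership is given by a fixed Boolean formula in $s$ polynomial sign conditions of degree at most $q$. Then its VC dimension is at most $2p\log_2(8eqs)$.

## A Localization

Let $\mathcal S$ have tube complexity at most $D$. Fix arbitrary points $x_1,\dots,x_n$, and let $\mathcal G\subseteq[0,1]^n$ be the set of all vectors $(g_{S,r}(x_i))_i$ with $S\in\mathcal S$ and $r>0$.

The first observation is that half of any shattered set lies in one tube, at a scale to which Definition 3 applies.

**Lemma 9.** *For $0<t\le1$, every set $t$-shattered by $\mathcal G$ has at most $9D/t^2$ elements.*

*Proof.* Let $I$ be $t$-shattered with levels $h_i$, and assume $|I|\ge2$. Fix a witness $(S_J,r_J)$ for each $J\subseteq I$. The case $J=\emptyset$ shows that $h_i\ge0$. Hence $d_{S_J}(x_i)<r_J$ for all $i\in J$.

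Choose disjoint sets $I_1,I_2\subseteq I$ of size $\ell=\lfloor|I|/2\rfloor$. Among the sets $J$ that contain $I_1$ or $I_2$, let $J_0$ minimize $r_J$. By symmetry assume $J_0\supseteq I_1$. The points indexed by $I_1$ then satisfy $d_{S_{J_0}}(x_i)\le r_{J_0}$.

Given signs $(\sigma_i)_{i\in I_1}$, take $J=I_2\cup\{i\in I_1:\sigma_i=1\}$. Then $r_J\ge r_{J_0}$ and

$$\sum_{i\in I_1}\sigma_i\big(g_{S_J,r_J}(x_i)-h_i-t/2\big)\ge\ell t/2 .$$

Averaging over the signs and using Definition 3 gives $\ell t/2\le\sqrt{D\ell}$. Therefore $|I|\le2\ell+1\le9D/t^2$. ∎

Inserting this bound into an entropy integral would lose logarithmic factors. We use it instead only to locate the supports of the functions.

**Lemma 10.** *Let $0<\varepsilon,\tau<1$. Every finite $A\subseteq\mathcal G$ has a subset $A'$ with*

$$\ln|A'|\le CD\varepsilon^{-2}\ln^2\!\big(e/(\varepsilon\tau)\big)$$

*such that each $a\in A$ is within $\varepsilon$ of some $a'\in A'$ on all but at most $\tau n$ coordinates.*

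*Proof.* Let $A'$ be a maximal subset in which any two vectors differ by more than $\varepsilon$ on more than $\tau n$ coordinates. Maximality gives the approximation property.

Suppose $N=|A'|\ge2$. Draw $\ell=\lceil2\tau^{-1}\ln N\rceil\le4\tau^{-1}\ln N$ coordinates independently and uniformly. A given pair from $A'$ is within $\varepsilon$ on all of them with probability at most $e^{-\tau\ell}\le N^{-2}$. So for some choice of coordinates, all pairs are more than $\varepsilon$ apart in the sup norm.

Apply (F3) on these coordinates at radius $\varepsilon/2$. By Lemma 9 we may take $v=CD/\varepsilon^2$. For $y=(\ln N)/v$ we obtain

$$y\le C\ln^2\!\big(e^2+8y/(\varepsilon\tau)\big).$$

This forces $y\le C\ln^2(e/(\varepsilon\tau))$. ∎

**Proof of Theorem 4.** It suffices to bound the Rademacher average over a finite set $\Theta$ of pairs $\theta=(S,r)$. Write

$$g_\theta(i)=g_{S,r}(x_i),\qquad u_\theta(i)=g_{S,2r}(x_i),$$

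so that $g_\theta=(2u_\theta-1)_+$.

*Step 1: representatives.* For $j\ge1$ let $\varepsilon_j=2^{-j-3}$. Apply Lemma 10 to the vectors $u_\theta$ with $\varepsilon=\varepsilon_j/2$ and $\tau=16^{-j}/2$. This partitions $\Theta$ into at most $\exp(CDj^24^j)$ cells. Two vectors $u_\theta$ from the same cell differ by more than $\varepsilon_j$ on at most $16^{-j}n$ coordinates.

In each cell choose a representative whose scale $r$ is *smallest*. Let $\pi_j\theta$ be the representative of the cell of $\theta$. Define

$$E_j(\theta)=\{i:|u_\theta(i)-u_{\pi_j\theta}(i)|>\varepsilon_j\},$$

$$A_j(\theta)=\{i:u_{\pi_j\theta}(i)\ge\tfrac12-3\varepsilon_j\},\qquad B_j(\theta)=A_j(\theta)\setminus\bigcup_{l<j}A_l(\theta).$$

By construction $|E_j(\theta)|\le16^{-j}n$.

*Step 2: decomposition of the support.* Fix $j^*$ with $16^{j^*}>n$, so that $E_{j^*}(\theta)$ is empty. If $g_\theta(i)>0$, then $u_\theta(i)>1/2$, and hence $i\in A_{j^*}(\theta)$. The disjoint sets $B_1(\theta),\dots,B_{j^*}(\theta)$ therefore cover the support of $g_\theta$, and

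$$\sum_{i=1}^n\sigma_ig_\theta(i)=\sum_{j=1}^{j^*}\ \sum_{i\in B_j(\theta)}\sigma_ig_\theta(i).\tag{3}$$

If $j\ge2$ and $i\in A_j(\theta)$ lies outside $E_j(\theta)\cup E_{j-1}(\theta)$, then

$$u_{\pi_{j-1}\theta}(i)\ge\tfrac12-4\varepsilon_j-\varepsilon_{j-1}=\tfrac12-3\varepsilon_{j-1},$$

so $i\in A_{j-1}(\theta)$. Thus $B_j(\theta)\subseteq E_j(\theta)\cup E_{j-1}(\theta)$, and

$$|B_j(\theta)|\le n_j:=17\cdot16^{-j}n .$$

This bound is trivially true for $j=1$ as well.

*Step 3: one level.* Fix $j$ and group the elements of $\Theta$ by the value of $(\pi_1\theta,\dots,\pi_j\theta)$. The number $N_j$ of groups satisfies $\ln N_j\le CDj^24^j$. On a group $\Gamma$, the set $B=B_j(\theta)$ and the representative $\pi_j\theta=(S_0,r_0)$ are constant.

Since $\frac12-3\varepsilon_j>0$, every $i\in B$ has $d_{S_0}(x_i)\le2r_0$. By the choice of representatives, every $(S,r)\in\Gamma$ has $2r\ge2r_0$. So Definition 3 applies to the vectors $u_\theta$, $\theta\in\Gamma$, restricted to $B$. By (F1), the variable

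$$Z_\Gamma=\max_{\theta\in\Gamma}\sum_{i\in B}\sigma_ig_\theta(i)$$

has mean at most $2\sqrt{Dn_j}$.

This variable depends on at most $n_j$ signs, and changing one sign changes it by at most $2$. Hence $\mathbb Ee^{s(Z_\Gamma-\mathbb EZ_\Gamma)}\le e^{s^2n_j/2}$ for all $s$. The maximal inequality for subgaussian variables gives

$$\mathbb E\max_\Gamma Z_\Gamma\le2\sqrt{Dn_j}+\sqrt{2n_j\ln N_j}\le Cj2^{-j}\sqrt{Dn}.$$

Summing over $j$ in (3) proves the theorem. ∎

## B Tube Complexity of the Model Classes

We use one elementary estimate twice. Let $\|b_i\|\le1$ for $i\le\ell$. Let $P$ range over orthogonal projections of rank at most $k$, and let $r$ range over $[1,\infty)$. The Cauchy–Schwarz inequality for the Frobenius norm gives

$$\mathcal R\big\{(\|Pb_i\|^2/r)_i\big\}\le\sqrt k\ \mathbb E\Big\|\sum_i\sigma_ib_ib_i^\top\Big\|_F\le\sqrt{k\ell}.\tag{4}$$

### B.1 Subspaces

**Lemma 11.** *The class of all affine subspaces of dimension at most $k$ has tube complexity at most $C(k+1)$.*

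*Proof.* After a translation and a dilation, we may assume that $S_0$ is linear and $r_0=1$. Write $x_i=a_i+b_i$ with $a_i\in S_0$ and $\|b_i\|\le1$.

Let $S=w+V$ with $V$ linear, and let $r\ge1$. Let $P$ be the orthogonal projection onto $V$, and $Q=I-P$. Put

$$y_i=r^{-1/2}\big(Q(a_i-w)+b_i\big),\qquad p_i=\|Pb_i\|^2/r\in[0,1].$$

The vector $\sqrt r\,y_i$ is the orthogonal sum of $Q(x_i-w)$ and $Pb_i$. Hence $d_S(x_i)/r=\|y_i\|^2-p_i$, and

$$g_{S,r}(x_i)=\big(1+p_i-\min\{\|y_i\|^2,2\}\big)_+ .$$

By (F1) and (4), it remains to bound the Rademacher average of the vectors $(\min\{\|y_i\|^2,2\})_i$.

Let $\xi$ be standard normal and define $\psi(s)=\mathbb E\min\{s\xi^2,1\}$. This function is nondecreasing. For $0\le s\le s'\le2$,

$$\psi(s')-\psi(s)\ge\kappa(s'-s),\qquad\kappa=\mathbb E\big[\xi^21_{\{\xi^2\le1/2\}}\big]>0 .$$

So $\min\{s,2\}$ is a $\kappa^{-1}$-Lipschitz function of $\psi(s)$. By (F1), it suffices to treat the vectors $(\psi(\|y_i\|^2))_i$.

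For a standard Gaussian vector $\gamma\in\mathbb R^d$,

$$\psi(\|y_i\|^2)=\mathbb E_\gamma\int_0^1\Big(1_{\{\langle\gamma,y_i\rangle-\sqrt t>0\}}+1_{\{-\langle\gamma,y_i\rangle-\sqrt t>0\}}\Big)dt .\tag{5}$$

Moreover,

$$\sqrt r\,\langle\gamma,y_i\rangle=\langle Q\gamma,a_i\rangle-\langle Q\gamma,w\rangle+\langle\gamma,b_i\rangle .$$

For fixed $\gamma$, the vectors $(\pm\langle\gamma,y_i\rangle-\sqrt t)_i$ therefore belong to

$$L_\gamma=\big\{(\langle z,a_i\rangle+s+s'\langle\gamma,b_i\rangle)_i:\ z\in S_0,\ s,s'\in\mathbb R\big\}.$$

This linear space has dimension at most $k+2$ and does not depend on $(S,r)$. Move the supremum over $(S,r)$ inside the expectation and the integral in (5), and apply (F2) to each indicator. The result is the bound $C\sqrt{(k+2)\ell}$. ∎

### B.2 Models of low-dimensional span

**Lemma 12.** *If every member of $\mathcal S$ spans at most $k$ dimensions, where $k\geq1$, then $\mathcal S$ has tube complexity at most $C(k^2+v(\mathcal S))$.*

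*Proof.* Put $v=\max\{v(\mathcal S),1\}$. Dilating the class changes neither $k$ nor $v$, so assume $r_0=1$. Let $V_0={\rm span}\,S_0$. Write $x_i=a_i+b_i$ with $a_i\in V_0$ and $b_i\perp V_0$, so that $\|b_i\|\le1$. Fix a linear isometry $T_0:V_0\to\mathbb R^k$.

Given $S$, let $U$ be the orthogonal complement of $V_0$ in $V_0+{\rm span}\,S$. It has dimension at most $k$. Let $P$ be the orthogonal projection onto $U$, and let $T$ be $P$ followed by a linear isometry $U\to\mathbb R^k$. Then $\|T\|_F\le\sqrt k$. Together, $T_0$ and $T$ embed $V_0\oplus U$ isometrically in $\mathbb R^{2k}$ and map $S$ to some $S'\in\mathcal S'$. By Pythagoras,

$$d_S(x_i)=d_{S'}(T_0a_i,Tb_i)+\|b_i\|^2-\|Pb_i\|^2 .$$

Consequently

$$g_{S,r}(x_i)=\Big(g_{S',r}(T_0a_i,Tb_i)-\frac{\|b_i\|^2-\|Pb_i\|^2}r\Big)_+ .$$

By (4), the subtracted term has Rademacher average at most $(1+\sqrt k)\sqrt\ell$ over $S\in\mathcal S$ and $r\ge1$. By (F1), it remains to bound $\mathcal R(A)$, where

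$$A=\big\{(h(T_0a_i,z_i))_i:h\in\mathcal H,\ z\in\mathcal Z\big\},$$

$$\mathcal H=\{g_{S',r}:S'\in\mathcal S',\ r\ge1\},\qquad\mathcal Z=\{(Tb_i)_i:\|T\|_F\le\sqrt k\}\subseteq\mathbb R^{k\ell}.$$

*Nets for $\mathcal H$.* Each $h\in\mathcal H$ is uniformly within $\varepsilon$ of $\varepsilon\sum_{1\le l<1/\varepsilon}1_{\{h\ge l\varepsilon\}}$. These level sets belong to a class of VC dimension at most $v$. Approximate each of them using (F2). On any $\ell$ points, this gives a Euclidean $2\varepsilon\sqrt\ell$-net of $\mathcal H$ whose size has logarithm at most

$$Cv\varepsilon^{-1}\ln(2/\varepsilon)\le Cv\varepsilon^{-3/2}.$$

So for each $j\ge0$ there is a net of size at most $2^{2^j}$ and radius $e_j\sqrt\ell$, where

$$e_j=\min\{1,C(v2^{-j})^{2/3}\},\qquad\sum_{j\ge0}2^{j/2}e_j\le C\sqrt v .$$

*Nets for $\mathcal Z$.* For independent standard Gaussian vectors $\xi_i\in\mathbb R^k$,

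$$\mathbb E\sup_T\sum_i\langle\xi_i,Tb_i\rangle\le\sqrt k\ \mathbb E\Big\|\sum_i\xi_ib_i^\top\Big\|_F\le k\sqrt\ell .$$

By (F4) there are sets $\mathcal Z_j$ of size at most $2^{2^j}$ such that $\sum_j2^{j/2}{\rm dist}(z,\mathcal Z_j)\le Ck\sqrt\ell$ for all $z\in\mathcal Z$.

*Composition.* For each $z'\in\mathcal Z_j$, take the $j$-th net of $\mathcal H$ on the points $(T_0a_i,z'_i)$. Let $A_{j+1}$ be the union of these nets, and let $A_0=\{0\}$. Then $|A_{j+1}|\le2^{2^{j+1}}$. Since $r\ge1$, every $h\in\mathcal H$ is $2$-Lipschitz. So the element of $A$ given by $(h,z)$ is within

$$2\,{\rm dist}(z,\mathcal Z_j)+e_j\sqrt\ell$$

of $A_{j+1}$, and within $\sqrt\ell$ of $A_0$. Now (F4) gives $\mathcal R(A)\le C(k+\sqrt v)\sqrt\ell$. ∎

**Lemma 13.** *The classes in Theorem 2(iii) satisfy $v(\mathcal S)\le Ck^3$.*

*Proof.* A model $S'\subseteq\mathbb R^{2k}$ and a scale $r$ are described by $2k^2+1$ real parameters. The model is the convex hull of $t_1,\dots,t_k$, the convex hull of $\pm t_1,\dots,\pm t_k$, or the cone generated by $t_1,\dots,t_k$.

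For the convex hulls, $d_{S'}(x)\le r$ holds if and only if some affinely independent set of generators has the following property: the projection of $x$ onto its affine hull has nonnegative barycentric coordinates and squared distance at most $r$ from $x$. Sufficiency is clear. For necessity, Carathéodory's theorem places the point of $S'$ nearest to $x$ in the relative interior of such a simplex. That point must then be the projection of $x$ onto the affine hull of the simplex.

For cones the same holds with linearly independent sets of generators, possibly empty, and their spans.

By Cramer's rule for the Gram matrices, these conditions form a Boolean formula in $O(k4^k)$ polynomial sign conditions of degree $O(k)$. Apply (F5). ∎

## C Statistical Guarantees

For a law $\rho$ on $[0,\infty)$ and $r>0$, put $G_\rho(r)=\int(1-t/r)_+\,d\rho(t)$. Thus $G_{\mu_S}(r)=\int g_{S,r}\,d\mu$.

**Lemma 14.** *If $\sup_{r>0}|G_\rho(r)-G_{\rho'}(r)|\le\Delta$ and $W$ has cutoff $\zeta<1-\Delta$, then*

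$$\Phi_{W_{-\Delta}}(\rho)\le\Phi_W(\rho')\le\Phi_{W_\Delta}(\rho).$$

*Proof.* Let $L_\rho(u)=\int_0^uF_\rho^{-1}(t)\,dt$ for $0<u<1$, and $L_\rho(u)=0$ for $u\le0$. We claim that

$$L_\rho(u)=\sup_{r>0}\ r\big(u-G_\rho(r)\big)\qquad(u<1).$$

For $u\le0$ both sides vanish. For $0<u<1$,

$$ur-\int_0^1\big(r-F_\rho^{-1}(t)\big)_+dt\le ur-\int_0^u\big(r-F_\rho^{-1}(t)\big)dt=L_\rho(u).$$

Equality holds at $r=F_\rho^{-1}(u)$, or in the limit $r\downarrow0$ if this quantile is zero. This proves the claim, which implies

$$L_\rho(u-\Delta)\le L_{\rho'}(u)\le L_\rho(u+\Delta)\qquad(u<1-\Delta).\tag{6}$$

There is a measure $\omega$ on $(0,\zeta]$, of total mass $W(0)$, with $W(t)=\omega((t,\infty))$ for all real $t$. By Fubini's theorem,

$$\Phi_{W_s}(\rho)=\int L_\rho(u+s)\,d\omega(u)\qquad(s<1-\zeta).\tag{7}$$

Integrate (6) against $\omega$. ∎

**Proof of Theorems 1 and 2.** Let $\mathcal R_n$ be the supremum, over $x_1,\dots,x_n$, of the Rademacher average in Theorem 4. The functions $g_{S,r}$ are continuous with values in $[0,1]$. They contain a countable subfamily that is dense for locally uniform convergence, so the supremum below is measurable. Symmetrization and the bounded difference inequality give, with probability at least $1-\eta$,

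$$\sup_{S,r}|G_{\mu_S}(r)-G_{\hat\mu_S}(r)|\le\frac{2\mathcal R_n}n+\sqrt{\frac{\ln(2/\eta)}{2n}} .\tag{8}$$

By Lemma 14 it remains to bound $\mathcal R_n$. Theorem 4 and Lemma 11 give Theorem 1. Theorem 4 and Lemmas 12 and 13 give parts (ii) and (iii) of Theorem 2.

For part (i), note that $g_{S_1\cup\dots\cup S_m,r}=\max_lg_{S_l,r}$. The sup-norm covering number for unions is therefore at most the $m$-th power of that for single subspaces. By Lemmas 9 and 11 and (F3), its logarithm at radius $\varepsilon$ is at most $Cm(k+1)\varepsilon^{-2}\ln^2(en)$. Dudley's bound, truncated at $\varepsilon=1/n$, gives

$$\mathcal R_n\le C+C\sqrt{m(k+1)n}\,\ln(en)\int_{1/n}^1\frac{d\varepsilon}\varepsilon\le C\sqrt{m(k+1)n}\,\ln^2(en).\qquad∎$$

**The comments after Theorem 1.** The function $L_\rho$ is $F_\rho^{-1}(\zeta+\Delta)$-Lipschitz on $(-\infty,\zeta+\Delta]$. So (2) follows from (1) and (7).

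For $0<p\le2$, the function $\varphi(t)=(1-t^{p/2})_+$ is continuous and convex on $[0,\infty)$ and vanishes for $t\ge1$. Hence $\varphi(t)=\int_{(0,1]}(1-t/s)_+\,s\,\varphi''(ds)$, where the measure $s\,\varphi''(ds)$ has mass $\varphi(0)=1$. Thus (8) implies the same inequality for the loss $d_S^{\,p/2}$, and Lemma 14 applies.

**Proof of Corollary 5.** Since $0\le g_{S,r}\le1$, we have $|G_{\mu_S}-G_{\mu^*_S}|\le\lambda$. On the event (8), Lemma 14 therefore applies to $\mu^*_S$ and $\hat\mu_S$ with shift $\Delta+\lambda$. For every $S$,

$$\Phi_{W_{-\Delta-\lambda}}(\mu^*_{\hat S})\le\Phi_W(\hat\mu_{\hat S})\le\Phi_W(\hat\mu_S)\le\Phi_{W_{\Delta+\lambda}}(\mu_S^*).\qquad∎$$

**Proof of Theorem 6.** Put $\alpha=\beta/(1-\lambda)$ and $H(u)=\int_u^\infty W(t)\,dt$. The function $H$ is nonnegative, nonincreasing and $W(0)$-Lipschitz, and it vanishes on $[\zeta,\infty)$. Since $W$ is nonincreasing,

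$$H(\alpha u)-H(u)\ge(1-\alpha)uW(u)\qquad(u\ge0).$$

For $s<1-\zeta$, Fubini's theorem gives $\Phi_{W_s}(\rho)=\int_0^\infty H(F_\rho(r)-s)\,dr$.

Assume that (1) holds, and write $F_0=F_{\mu_{S_0}}$. Since $F_0(r^*)-\Delta>\zeta$,

$$\Phi_W(\hat\mu_{S_0})\le\int_0^{r^*}H(F_0-\Delta)\,dr\le\int_0^{r^*}H(F_0)\,dr+W(0)r^*\Delta .$$

Let $S$ satisfy $\Phi(\mu^*_S)>\Phi(\mu^*_{S_0})+\delta$. Assumption A and the inequality $F_0\ge(1-\lambda)F_{\mu^*_{S_0}}$ give $F_{\mu_S}\le\alpha F_0$ on $[0,r^*]$. Hence

$$\Phi_W(\hat\mu_S)\ge\int_0^{r^*}H(\alpha F_0+\Delta)\,dr\ge\int_0^{r^*}H(\alpha F_0)\,dr-W(0)r^*\Delta .$$

Subtracting, and using $F_0^{-1}(\zeta)\le r^*$, we get

$$\Phi_W(\hat\mu_S)-\Phi_W(\hat\mu_{S_0})\ge(1-\alpha){\rm IF}_{\max}(\mu_{S_0},W)-2W(0)r^*\Delta>0 .$$

So no such $S$ is an empirical minimizer. ∎

**Proof of Proposition 8.** Take $\eta=1/10$ in Theorem 1, and choose the constant in $n$ so that $2\Delta+1/n\le\varepsilon$. Let $h=\lfloor(\zeta-\Delta)n\rfloor$.

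For each subset of $h$ sample points, compute its principal $k$-dimensional subspace and the residual sum of squares on that subset. Return a subspace $\hat S$ with the least residual. Exchanging the minima over subsets and subspaces shows that $\hat S$ minimizes $L_{\hat\mu_S}(h/n)$.

We have $h/n-\Delta\ge\zeta-\varepsilon$ and $h/n+\Delta\le\zeta$. On the event (8), inequality (6) therefore gives, for every $S$,

$${\rm cost}_{\zeta-\varepsilon}(\hat S)\le L_{\hat\mu_{\hat S}}(h/n)\le L_{\hat\mu_S}(h/n)\le{\rm cost}_\zeta(S).\qquad∎$$

## D The Lower Bound

**Proof of Theorem 7.** Put $K=mk$ and $\varepsilon=\frac14\sqrt{K/(an)}$. Then $\varepsilon\le1/2$ and $\Delta=a\varepsilon/8$.

Arrange $2K$ orthonormal vectors in $K$ pairs. In each pair, independently and uniformly, call one vector *heavy* and the other *light*. Define $\mu$ as follows:

- each heavy vector has mass $a(1+\varepsilon)/K$;
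- each light vector has mass $a(1-\varepsilon)/K$;
- the origin has mass $\zeta+\Delta-a(1+\varepsilon)>0$;
- the remaining mass $1-\zeta-\Delta-a(1-\varepsilon)>0$ is spread as a standard Gaussian.

Some model contains the origin and all the heavy vectors. It has mass $\zeta+\Delta$, so $\min_S\Phi_{W_\Delta}(\mu_S)=0$.

Every model has Gaussian measure zero and contains at most $K$ of the $2K$ vectors. By a fixed rule, extend the set of vectors contained in $\tilde S$ to a set $J$ of exactly $K$ vectors. If $M$ is the number of light vectors in $J$, then

$$\mu(\tilde S)\le\zeta+\Delta-2a\varepsilon M/K .\tag{9}$$

Consider two labelings that differ in one pair. The Kullback–Leibler divergence between the corresponding laws of the sample is

$$n\,\frac{2a\varepsilon}K\ln\frac{1+\varepsilon}{1-\varepsilon}\le\frac{8an\varepsilon^2}K=\frac12 .$$

By Pinsker's inequality, their total variation distance is at most $1/2$. So for each of the $2K$ vectors $e$,

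$$\Pr\{e\in J\mid e\text{ heavy}\}\le\Pr\{e\in J\mid e\text{ light}\}+\tfrac12 .$$

It follows that

$$\Pr\{e\in J,\ e\text{ light}\}\ge\tfrac12\Pr\{e\in J\}-\tfrac18 .$$

Summing over $e$ gives $\mathbb EM\ge K/4$. Since $M\le K$, we obtain $\Pr\{M>K/8\}\ge1/7$. This probability is an average over the labelings, so the same bound holds for some fixed labeling.

On the event $M>K/8$, inequality (9) gives $\mu(\tilde S)<\zeta-\Delta$. Both $F^{-1}_{\mu_{\tilde S}}(t)$ and $W(t+\Delta)$ are then positive for $\mu(\tilde S)<t<\zeta-\Delta$. Hence $\Phi_{W_{-\Delta}}(\mu_{\tilde S})>0$. ∎
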